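# Inlining External Sources before Grounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX-programs let answer set programs consult external sources, also recursively. Redl showed that a ground external atom can be replaced by ordinary disjunctive rules, preserving answer sets one-to-one, once a complete family of its support sets has been listed. These rules depend on the instance and may be exponentially many. We study *uniform inlinings*: single programs with variables, but without constants, function symbols or aggregates, that replace a source in every HEX-program over every finite domain.

If the domain has a built-in order, every external literal with data complexity in coNP has a one-to-one uniform inlining, and we characterize exactly which literals have one. Without an order, we prove an unconditional dichotomy for sources that test unsatisfiability of a constraint problem with a fixed finite template. These include Boolean atomic queries to $\mathcal{ALC}$-ontologies. Either such a source is definable in Datalog and has a one-to-one uniform inlining, or every uniform rewriting that is correct up to projection turns some answer set into $2^{\Omega(n)}$ answer sets on domains of size $n$. A bound of $2^{O(n)}$ is attainable for all these sources.

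## 1 Introduction

A HEX-program can pass the extensions of some predicates to an external source and use the reply in its rules. The reply may in turn affect the predicates that were passed. This recursion makes it hard to compile the source into ordinary answer set programming (ASP). The compiled rules must imitate the source on a candidate answer set, and also on the subsets inspected by the minimality check.

Redl (2019) gave such a compilation, called *inlining*. His main result (Corollary 1 and Proposition 3 there) takes a ground external literal and a complete family of support sets, which is a disjunctive normal form of the literal. It produces disjunctive rules that preserve the answer sets one-to-one. The family belongs to one finite set of input atoms, and it has $2^{n-1}$ members already for the parity of $n$ atoms. The related translations of Alviano and Faber (2014) and Alviano et al. (2015) are ground as well. For description logic programs, instance-independent inlinings are available if the ontology can be rewritten into Datalog (Heymans et al. 2010).

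We ask when a source can be **inlined once, before grounding**, while keeping the one-to-one correspondence. Such a *uniform inlining* is a fixed finite program, so its grounding is polynomial in the size of the domain. The one-to-one correspondence matters whenever answer sets are counted or enumerated.

The answer depends on whether rules may compare constants by a built-in order. Throughout, domains are finite, and inlinings contain no constants, function symbols or aggregates. Our **main contributions** are:

1. **A complete inlining scheme.** It produces a uniform inlining whenever one exists. Redl's result is a special case, obtained with three new atoms per literal regardless of the number of input atoms.
2. **Uniform inlinings for all coNP literals over ordered domains**, and an exact characterization of the literals that have one.
3. **A characterization over unordered domains** for a class of literals that includes all monotone ones.
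4. **A dichotomy for constraint sources over unordered domains.** Answer sets can be preserved one-to-one if the source is definable in Datalog. Otherwise the best possible multiplication factor is $2^{\Theta(n)}$. No complexity assumption is needed.

Section 2 fixes notation, and the rest is organized as follows:

- Section 3 defines uniform inlinings and presents the scheme.
- Section 4 treats ordered domains.
- Section 5 treats unordered domains.
- Section 6 compares the results with earlier work.
- Appendix A contains the proofs.

## 2 Preliminaries

**HEX-programs.** A *domain* $D$ is a finite nonempty set of constants. A ground HEX-program over $D$ is a finite set of rules
$$a_1\vee\dots\vee a_k\leftarrow b_1,\dots,b_m,\ \mathit{not}\ b_{m+1},\dots,\mathit{not}\ b_l .$$
The $a_i$ are ordinary atoms, and the $b_j$ are ordinary atoms or external atoms $\&g[\mathbf q](\mathbf c)$. An assignment is a set of ordinary atoms. The truth of an external atom is given by an oracle that sees only the atoms over the *input predicates* $\mathbf q$. We allow the oracle to depend on $D$.

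The FLP-reduct $fP^M$ consists of the rules of $P$ whose bodies are true under $M$. An *answer set* of $P$ is an $M$ that is a minimal model of $fP^M$ (Faber et al. 2011). We write $\mathcal{AS}(P)$ for the set of answer sets. A set of atoms is also read as a set of facts.

**Ordinary programs.** An *ordinary program* is a finite set of rules with variables and without external atoms, constants, function symbols or aggregates. Over a domain $D$ it stands for its grounding, in which all variables range over $D$ and built-ins have been evaluated. There are two settings:

- Over *unordered domains*, the built-ins are $=$ and $\neq$.
- Over *ordered domains*, $D$ has a linear order, and $\mathit{first}$, $\mathit{last}$, $\mathit{succ}$ and their negations are also built in. These are definable from $<$ by stratified rules.

We use the splitting theorem for ground programs without external atoms (Lifschitz and Turner 1994). Suppose no atom of $Q_1$ occurs in a head of $Q_2$. Then the answer sets of $Q_1\cup Q_2$ are the sets $M_1\cup M_2$, where $M_1\in\mathcal{AS}(Q_1)$ and $M_2$ is an answer set of $Q_2$ after the atoms of $Q_1$ have been evaluated by $M_1$.

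**External literals.** An *external literal* $\ell$ is $\&g[\mathbf q](\mathbf Z)$ or $\mathit{not}\ \&g[\mathbf q](\mathbf Z)$, where $\mathbf Z$ is a list of distinct variables and the input predicates have fixed arities. Its instance for $\mathbf Z=\mathbf c$ is $\ell(\mathbf c)$. An *input* over $D$ is a set $Y$ of atoms over $\mathbf q$ and $D$. We put
$$\ell[Y]=\{\mathbf c\mid \ell(\mathbf c)\text{ is true under }Y\}.$$

Oracles are assumed invariant under renaming of constants, by order-preserving renamings in the ordered setting. Data about particular constants can be supplied as facts over further input predicates. A ground external atom with finitely many input atoms is covered by treating each ground atom as a nullary predicate.

The complexity of $\ell$ is that of deciding $\mathbf c\in\ell[Y]$, where the encoding of $Y$ includes $|D|$ in unary. We call $\ell$ *monotone* if $X\subseteq Y$ implies $\ell[X]\subseteq\ell[Y]$, and *antimonotone* if it implies $\ell[X]\supseteq\ell[Y]$. We call $\ell$ *anchored* if always $\ell[X]\subseteq\ell[\top_D]$, where $\top_D$ is the set of all input atoms over $D$. Monotone literals are anchored.

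**Clause sets.** A *clause set* is a finite set of disjunctions of first-order literals without constants or function symbols. All variables except $\mathbf Z$ are universally quantified. Some predicates are designated as *witness predicates*. Given values for $\mathbf Z$ and the other predicates, the set is *satisfiable* if some interpretation of the witness predicates makes it true.

## 3 Uniform Inlining

This section applies to both settings.

**Definition 1 (Uniform Inlining).** Let $G$ be an ordinary program whose predicates, apart from built-ins and the input predicates of $\ell$, are *new* and include a predicate $x$ of arity $|\mathbf Z|$. Let $P$ be a ground HEX-program over $D$ in which no new predicate occurs, not even in an input list. We obtain $P_G$ by replacing each body literal $\ell(\mathbf c)$ by $x(\mathbf c)$ and adding $G$.

- $G$ is a *weak uniform inlining* of $\ell$ if, for all $D$ and $P$, deleting the new atoms maps $\mathcal{AS}(P_G)$ onto $\mathcal{AS}(P)$.
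- Its *multiplicity* $\mu_G(n)$ is the largest number of preimages of one answer set, over all $P$ with $|D|=n$.
- It is a *uniform inlining* if $\mu_G(n)=1$ for all $n$.

The program $P$ may contain other external literals, so several literals can be inlined one after another. The replacement commutes with grounding and can therefore be done in a program with variables.

### 3.1 Observations

A program that computes the source need not be an inlining.

**Example 1.** Let $e=\&\mathit{subset}[\mathit{req},\mathit{has}]()$ be true if the extension of $\mathit{req}$ is contained in that of $\mathit{has}$. On facts, $e$ is computed by
$$\mathit{miss}\leftarrow \mathit{req}(U),\ \mathit{not}\ \mathit{has}(U);\qquad x\leftarrow \mathit{not}\ \mathit{miss}.$$
The program $\{\mathit{req}(c);\ \mathit{has}(c)\leftarrow e\}$ has only the answer set $\{\mathit{req}(c)\}$. After the replacement, $\{\mathit{req}(c),\mathit{has}(c),x\}$ is an answer set too, although $\mathit{has}(c)$ supports only itself.

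A second difficulty is that guesses remain in the answer sets.

**Example 2.** Let $e$ state that the graph given by $\mathit{edge}$ is not 3-colorable. The usual saturation encoding is, for $i=1,2,3$,
$$\begin{gathered}\mathit{col}_1(U)\vee \mathit{col}_2(U)\vee \mathit{col}_3(U)\leftarrow;\\ x\leftarrow \mathit{edge}(U,U'),\mathit{col}_i(U),\mathit{col}_i(U');\qquad \mathit{col}_i(U)\leftarrow x.\end{gathered}$$
When $e$ is false, it has one answer set for each coloring.

We shall see that both examples can be repaired with an order, and neither can be repaired without one.

### 3.2 Encoding from Evaluators and Tests

We separate two tasks. An *evaluator* determines the value of the literal on the candidate. A *test* recognizes the subsets on which a true literal becomes false.

**Definition 2 (Evaluator).** An *evaluator* for $\ell$ is an ordinary program $V$ that has a distinguished predicate $t$ and no input predicate in a head. For every domain and input $Y$, the program $V\cup Y$ must have an answer set, and $t$ must have extension $\ell[Y]$ in each of its answer sets. The evaluator is *unambiguous* if the answer set is always unique. We then denote it by $V(Y)$.

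**Definition 3 (Test).** Let $\Gamma$ be a clause set over the built-ins, the input predicates, witness predicates, and a *frozen copy* $q^\circ$ of each predicate $q$ of $V$, input predicates included. We evaluate $\Gamma$ *at* $(X,A,\mathbf c)$ by reading input predicates in $X$, frozen copies in $A$, and $\mathbf Z$ as $\mathbf c$.

We call $\Gamma$ a *test* for $V$ if, for all domains, inputs $X\subseteq Y$, answer sets $A\in\mathcal{AS}(V\cup Y)$ and tuples $\mathbf c\in\ell[Y]$,
$$\Gamma\text{ is satisfiable at }(X,A,\mathbf c)\iff \mathbf c\notin\ell[X].$$

For a clause $\gamma$, let $\gamma^+$ and $\gamma^-$ be the input and witness atoms occurring in it positively and negatively, respectively. Put $\hat a=a$ for an input atom $a$, and $\hat a=w(\mathbf Z,\mathbf U)$ for a witness atom $a=w(\mathbf U)$. Let $F(\gamma)$ consist of

- $\mathit{not}\ q(\mathbf U)$ for each literal $q^\circ(\mathbf U)$ of $\gamma$,
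- $\mathit{not}\ \bar q(\mathbf U)$ for each literal $\neg q^\circ(\mathbf U)$ of $\gamma$, where $\bar q$ is new, and
- the complement of each built-in literal of $\gamma$.

**Definition 4 (Encoding).** The program $G(V,\Gamma)$ consists of $V$ and the following rules, where $x$ and the witness predicates do not occur in $V$:
$$\bar q(\mathbf U)\leftarrow \mathit{not}\ q(\mathbf U)\qquad\text{if $q=t$ or $q^\circ$ occurs negatively in $\Gamma$,}\tag{1}$$
$$x(\mathbf Z)\vee\bigvee_{a\in\gamma^+}\hat a\leftarrow\{\hat a\mid a\in\gamma^-\},\ F(\gamma),\ \mathit{not}\ \bar t(\mathbf Z)\qquad\text{for }\gamma\in\Gamma,\tag{2}$$
$$w(\mathbf Z,\mathbf U)\leftarrow x(\mathbf Z)\qquad\text{for each witness predicate }w.\tag{3}$$

Rules (2) read the evaluator only through negation, so its results are fixed when the reduct is formed. If $\ell(\mathbf c)$ is true under the candidate, a model of the reduct can omit $x(\mathbf c)$ only by satisfying the test. Rules (3) saturate the witness predicates, so that no choice of witnesses survives in an answer set.

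The encoding is correct, and it covers every literal that can be inlined uniformly by any method.

**Theorem 1.** *Let $\ell$ be an external literal.*

1. *If $V$ is an evaluator with a test $\Gamma$, then $G(V,\Gamma)$ is a weak uniform inlining. An answer set with input part $Y$ has exactly $|\mathcal{AS}(V\cup Y)|$ preimages.*
2. *Every weak uniform inlining $G$ yields an evaluator $V$ such that $|\mathcal{AS}(V\cup Y)|\le\mu_G(|D|)$ for all inputs $Y$ over $D$.*
3. *$\ell$ has a uniform inlining iff it has an unambiguous evaluator with a test.*

Support sets and Datalog rewritings give the simplest evaluators and tests. For a set $S$ of propositional literals, let $S^+$ and $S^-$ be the atoms occurring in it positively and negatively, respectively.

**Corollary 1.**

1. *Suppose $\ell$ has propositional inputs and no outputs, and is true iff the input satisfies some member of a family $\mathcal S$ of sets of literals. Then the rules*
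$$t\leftarrow S^+,\ \mathit{not}\ S^-;\qquad x\vee\bigvee S^-\leftarrow S^+,\ \mathit{not}\ \bar t\qquad(S\in\mathcal S),$$
*together with $\bar t\leftarrow\mathit{not}\ t$, form a uniform inlining. If $\mathcal S$ instead describes when $\ell$ is false, there is still a uniform inlining of size linear in that of $\mathcal S$.*
2. *If an external atom $e$ is definable in Datalog, then $e$ and $\mathit{not}\ e$ have uniform inlinings.*

Part 1 contains Redl's result. His encoding has a new atom for each pair of an external atom and one of its input atoms, and he asks when these can be shared. None of them is needed. The rule for $x$ in this special case has the form used by Alviano and Faber (2014).

## 4 Inlining over Ordered Domains

With an order, tests can express every NP condition. We use the following standard form of Fagin's theorem.

**Lemma 1.** *Over ordered domains, every NP property of a fixed list of relations and a tuple $\mathbf c$ is expressed by the satisfiability of a clause set.*

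Call a function *certifiable* if its output length is polynomially bounded and its graph is in coNP. An unambiguous evaluator can guess the value of such a function and verify the guess by saturation. This leads to an exact criterion.

**Theorem 2.** *A literal $\ell$ has a uniform inlining over ordered domains iff there are a function $\kappa$ and a coNP predicate $C$ such that $Y\mapsto(\ell[Y],\kappa(Y))$ is certifiable and*
$$\mathbf c\in\ell[X]\iff C(X,Y,\kappa(Y),\mathbf c)\qquad\text{for all }X\subseteq Y\text{ and }\mathbf c\in\ell[Y].$$

**Corollary 2.** *Over ordered domains:*

1. *Every literal in coNP has a uniform inlining.*
2. *Every antimonotone literal in $\mathrm P^{\mathrm{NP}}$ has a uniform inlining.*
3. *An anchored literal has a uniform inlining iff there are a certifiable function $\alpha$ on unary strings and a coNP predicate $C'$ such that $\mathbf c\in\ell[X]\iff C'(X,\mathbf c,\alpha(1^{|D|}))$.*

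Part 1 assumes nothing about monotonicity or support sets. Both polarities of an external atom can be inlined if the atom is in $\mathrm{NP}\cap\mathrm{coNP}$, or if it is monotone and in coNP.

**Example 3.** The sources of Examples 1 and 2 and the parity source have uniform inlinings over ordered domains, in both polarities. For parity, a fixed program with polynomial grounding replaces $2^{n-1}$ support sets. In contrast, the source "the graph has a Hamiltonian cycle" is monotone and NP-complete. By part 3, it has no uniform inlining unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$.

## 5 Inlining without an Order

All domains in this section are unordered. A program can guess an order, but this multiplies its answer sets. We now examine when the multiplication can be avoided.

### 5.1 Transferring Symmetric Answer Sets

The automorphisms of an input $Y$ permute the answer sets of $V\cup Y$. A unique answer set is therefore invariant under all of them. The next lemma transfers a sufficiently symmetric answer set to a larger domain, including its minimality.

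Call $V$ *$k$-bounded*, for $k\ge1$, if each rule has at most $k$ variables and each predicate, input predicates included, has arity at most $k$. Maps between domains act on atoms argument by argument.

**Lemma 2.** *Let $V$ be a $k$-bounded ordinary program, let $Y_0$ and $Y$ be inputs over $D_0$ and $D$, and let $M_0\in\mathcal{AS}(V\cup Y_0)$. Let $\Phi$ be a set of injections $D_0\to D$ such that, for all $\varphi,\psi\in\Phi$:*

- *(a) every set of at most $k$ elements of $D$ lies in the image of a member of $\Phi$;*
- *(b) an input atom $a$ over $D_0$ is in $Y_0$ iff $\varphi(a)\in Y$;*
- *(c) if $\varphi(a)=\psi(b)$ and $b\in M_0$, then $a\in M_0$.*

*Then $M=\bigcup_{\varphi\in\Phi}\varphi(M_0)$ is an answer set of $V\cup Y$. Moreover, $a\in M_0$ iff $\varphi(a)\in M$, for all $\varphi\in\Phi$.*

Applied to full inputs, the lemma shows that the evaluator cannot help the test of an anchored literal.

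**Proposition 1.** *An anchored literal $\ell$ has a uniform inlining over unordered domains iff both of the following hold:*

1. *$\ell$ has an unambiguous evaluator.*
2. *Some clause set without frozen predicates is, on all sufficiently large domains, satisfiable for $X$ and $\mathbf c$ exactly when $\mathbf c\notin\ell[X]$.*

Condition 2 says that the complement of $\ell$ is in strict NP, up to finitely many domain sizes.

**Example 4.** The source of Example 1 is anchored and has an unambiguous evaluator. It is false on $\{\mathit{req}(c)\}$ and becomes true when $c$ is removed from the domain. Satisfiability of a clause set is preserved under restriction to a subdomain, so condition 2 fails. Hence this source has no uniform inlining over unordered domains.

### 5.2 A Dichotomy for Constraint Sources

A *template* $T$ is a finite nonempty structure over the input predicates, which here have positive arity. The *constraint source* $e_T$ has no outputs and is true on $Y$ iff $(D,Y)$ has no homomorphism to $T$. Example 2 is the case where $T$ is a triangle.

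Every $e_T$ is monotone and in coNP, so with an order both polarities have uniform inlinings. Without an order there are two cases.

**Theorem 3.** *Let $T$ be a template and let $\ell$ be $e_T$ or $\mathit{not}\ e_T$. Over unordered domains:*

1. *If $e_T$ is definable in Datalog, then $\ell$ has a uniform inlining.*
2. *Otherwise, for every weak uniform inlining $G$ of $\ell$ there is an $\varepsilon>0$ such that $\mu_G(n)\ge2^{\varepsilon n}$ for all sufficiently large $n$.*
3. *In either case, $\ell$ has a weak uniform inlining $G$ with $\mu_G(n)\le|T|^n$.*

The main work is in part 2. A template outside Datalog can simulate linear equations over a prime field. We use highly symmetric systems that are solvable in a small dimension and unsolvable in a larger one, and apply Lemma 2 to pass from one to the other.

Fix a prime $p$ and $r\ge1$, and put $d=2r+1$. Let $E$ be a finite vector space over $\mathbb F_p$. Write elements of $E^d$ as $(\mathbf u,\mathbf h)$, with $\mathbf u\in E^r$ and $\mathbf h\in E^{r+1}$. Let $\mathbf u+_ih$ be $\mathbf u$ with $h$ added to its $i$-th entry.

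The system $L_r(E)$ has unknowns $y(\mathbf v)$ and $z_{i,j}(\mathbf v)$ in $\mathbb F_p$, for $\mathbf v\in E^d$, $1\le i\le r$ and $0\le j\le r+1$. For all $(\mathbf u,\mathbf h)$ and $i$, it has the equations
$$\begin{aligned}
z_{i,0}(\mathbf u,\mathbf h)&=y(\mathbf u,\mathbf 0),\\
z_{i,j}(\mathbf u,\mathbf h)&=z_{i,j-1}(\mathbf u+_ih_j,\mathbf h)-z_{i,j-1}(\mathbf u,\mathbf h)\qquad(1\le j\le r+1),\\
z_{i,r+1}(\mathbf u,\mathbf h)&=0,
\end{aligned}\tag{4}$$
$$y(u_1,\dots,u_1,\mathbf 0)=\begin{cases}1&\text{if }u_1=0,\\0&\text{if }u_1\ne0.\end{cases}\tag{5}$$

**Lemma 3.** *$L_r(E)$ is solvable iff $(p-1)\dim E\le r^2$.*

The threshold is quadratic in $r$, whereas a rule with $k$ variables sees only $k(2r+1)$ vectors. This gap excludes unambiguous evaluators. For the exponential bound we take many disjoint copies of a solvable system. If there are few answer sets, the next lemma shows that each of them is symmetric on some copy.

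**Lemma 4.** *Let $K$ be a finite group equal to its commutator subgroup. Every subgroup of $K^m$ of index less than $2^{m/2}$ contains one of the $m$ direct factors.*

Neither non-3-colorability nor unsolvability of three-variable equations modulo 2 is definable in Datalog (Feder and Vardi 1998). Thus the multiplicity in Example 2 is optimal up to the constant in the exponent. The second problem shows that exponential multiplicity can be unavoidable even for a polynomial-time source.

The theorem also applies to ontologies. A Boolean atomic query asks whether a fixed ontology and the input assertions entail $\exists U\,A(U)$.

**Corollary 3.** *Let $e$ evaluate a Boolean atomic query over a fixed $\mathcal{ALC}$-ontology. Over ordered domains, $e$ and $\mathit{not}\ e$ have uniform inlinings. Over unordered domains, each has one iff the query is Datalog-rewritable.*

## 6 Discussion and Conclusion

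**Related work.** The closest results are the ground translations of Redl (2019) and of Alviano and Faber (2014), both of which start from a disjunctive normal form. Moving negated input atoms into a guarded head, as in rules (2), is Alviano and Faber's idea. Alviano et al. (2015) rewrite the standard recursive aggregates into monotone aggregates and disjunction, in polynomial size and after grounding. Over ordered domains, Corollary 2 covers every coNP literal with one aggregate-free program for all instances.

Saturation is due to Eiter and Gottlob (1995). Eiter et al. (1997) showed that disjunctive Datalog captures $\Sigma_2^p$, using a guessed order, and Eiter and Polleres (2006) integrate a coNP check into a guessing program. These results do not provide a one-to-one replacement for a literal in arbitrary recursive contexts. Our proof of Theorem 1(3) uses contexts of the kind introduced for strong equivalence by Lifschitz et al. (2001).

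Heymans et al. (2010) inline Datalog-rewritable ontologies. For Boolean atomic $\mathcal{ALC}$-queries over unordered domains, Corollary 3 shows that their hypothesis is necessary for one-to-one uniform inlining, even with disjunction and unstratified negation in the target.

Unambiguous evaluators are an answer set counterpart of the implicit definitions of Kolaitis (1990), and the use of automorphism invariance comes from that area. Atserias et al. (2009) proved that solvability of linear equations is not definable in finite-variable counting logic. Such bounds do not apply directly here, since implicit definitions already go beyond finite-variable logic (Dawar et al. 1995), and disjunctive programs add a minimality condition. Lemma 3 uses the classical description of low-degree polynomials by iterated differences. Lemma 4 is an elementary commutator argument for which we claim no novelty.

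**Conclusion and outlook.** Over finite ordered domains, inlining needs neither support sets nor knowledge of the instance for any literal in coNP. Without an order, constraint sources can be inlined one-to-one exactly when Datalog suffices, and all others incur exponential multiplicity.

The programs obtained through Fagin's theorem may have large arities, and we make no claim about solver performance. It remains open whether Theorem 3 persists if the target may use counting aggregates. Sources that invent values outside a given finite domain are also not covered.

## Appendix A Proofs

### Proof of Theorem 1

**Part 1.** Fix $D$ and $P$, and let $Q=P_{G(V,\Gamma)}$. Call the atoms that are not new *old*. Let $\mathit{Sat}(\mathbf c)$ consist of $x(\mathbf c)$ and all witness atoms $w(\mathbf c,\mathbf u)$. For a set $J$ of old atoms with input part $Y$, and for $A\in\mathcal{AS}(V\cup Y)$, put
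$$\mathit{ext}(J,A)=J\cup A\cup\{\bar q(\mathbf u)\mid q(\mathbf u)\notin A\}\cup\bigcup_{\mathbf c\in\ell[Y]}\mathit{Sat}(\mathbf c),$$
where $q$ ranges over the predicates in (1). We use two observations.

(O1) Let $M\models Q$ and $N\subseteq M$. Then $N$ satisfies every rule of $fQ^M$ that has no head atom in $M\setminus N$. Indeed, such a rule has a head atom in $M$, which is then in $N$.

(O2) Let $M$ agree with $\mathit{ext}(J,A)$ on the input predicates, the predicates of $V$ and the barred predicates. Let $\mathbf c\in\ell[Y]$, and let $N\subseteq M$ have input part $X$ and omit $x(\mathbf c)$. Then $N$ satisfies the instances of (2) for $\mathbf c$ in $fQ^M$ iff the relations $\{\mathbf u\mid w(\mathbf c,\mathbf u)\in N\}$ satisfy $\Gamma$ at $(X,A,\mathbf c)$. Indeed, an instance lies in the reduct and is violated by $N$ iff its negative body holds in $M$, its positive body lies in $N$, and its head misses $N$. This says exactly that the corresponding clause instance is false.

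*Every answer set $M$ of $Q$ has the form $\mathit{ext}(J,A)$.* Let $J$ be the old part of $M$ and $Y$ its input part. Let $A$ consist of $Y$ and the atoms of $M$ over predicates of $V$. Then $A\models V\cup Y$.

Suppose $A'\subsetneq A$ is a model of $f(V\cup Y)^A$. It contains $Y$, so the atoms of $A\setminus A'$ occur in no head outside $V$. Hence $M\setminus(A\setminus A')$ satisfies $fQ^M$, by the choice of $A'$ and (O1). This contradicts minimality, so $A\in\mathcal{AS}(V\cup Y)$.

By (O1) and minimality, every atom of $M$ occurs in a head of $fQ^M$. With (1), this gives $\bar q(\mathbf u)\in M$ iff $q(\mathbf u)\notin A$. If $\mathbf c\notin\ell[Y]$, then $\bar t(\mathbf c)\in M$, and no instance of (2) for $\mathbf c$ is in the reduct. So $x(\mathbf c)\notin M$, and then no $w(\mathbf c,\mathbf u)$ is in $M$. If $\mathbf c\in\ell[Y]$, then $\Gamma$ is unsatisfiable at $(Y,A,\mathbf c)$. So (O2) with $N=M$ forces $x(\mathbf c)\in M$, and (3) gives $\mathit{Sat}(\mathbf c)\subseteq M$.

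*The set $M=\mathit{ext}(J,A)$ is an answer set of $Q$ iff $J$ is one of $P$.* The set $M$ satisfies $V$, (1) and (3). It satisfies (2) because it contains $x(\mathbf c)$ or $\bar t(\mathbf c)$ for every $\mathbf c$. Since $x(\mathbf c)\in M$ iff $\mathbf c\in\ell[Y]$, we have $M\models Q$ iff $J\models P$. Likewise, a rule is in $fP^J$ iff its rewriting is in $fQ^M$. Assume that $J$ and $M$ are models. We compare their minimality.

Let $J'\subsetneq J$ be a model of $fP^J$, with input part $X$. Obtain $N$ from $M$ by deleting $J\setminus J'$ and, for each $\mathbf c\in\ell[Y]\setminus\ell[X]$, replacing $\mathit{Sat}(\mathbf c)$ by witness atoms that satisfy $\Gamma$ at $(X,A,\mathbf c)$. Then $N\subsetneq M$, and $N$ satisfies $fQ^M$:

- The rules from $V$ and (1) hold by (O1).
- The rules from (2) hold because $x(\mathbf c)\in N$, or by (O2).
- The rules from (3) hold by construction.
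- The rewritten rules of $fP^J$ mention $x(\mathbf c)$ only for $\mathbf c\in\ell[Y]$. For these tuples, $x(\mathbf c)\in N$ iff $\mathbf c\in\ell[X]$. So the rules hold because $J'\models fP^J$.

Conversely, let $N\subsetneq M$ be a model of $fQ^M$, with old part $J'$ and input part $X$. By (O2), $x(\mathbf c)\in N$ for all $\mathbf c\in\ell[X]\cap\ell[Y]$. Thus if the body of a rule in $fP^J$ holds under $J'$, its rewriting holds under $N$. It follows that $J'\models fP^J$.

If $J'=J$, then $N\supseteq A$ by minimality of $A$. Also, $N$ contains the barred atoms of $M$ by (1), and $\mathit{Sat}(\mathbf c)$ for every $\mathbf c\in\ell[Y]$ by (O2) and (3). This gives $N=M$, a contradiction. So $J'\subsetneq J$.

Distinct sets $A$ give distinct extensions, which proves part 1.

**Part 2.** Take $P=Y$ in Definition 1. Then $G\cup Y$ has between $1$ and $\mu_G(|D|)$ answer sets, all with input part $Y$.

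Next take $P=Y\cup\{h\leftarrow\ell(\mathbf c)\}$, where $h$ is an old propositional atom that is not an input atom. The only answer set of $P$ contains $h$ iff $\mathbf c\in\ell[Y]$. By splitting, each $M\in\mathcal{AS}(G\cup Y)$ extends to an answer set of $P_G$ that contains $h$ iff $x(\mathbf c)\in M$. Hence $x$ has extension $\ell[Y]$ in every such $M$.

Obtain $V$ from $G$ by moving every input atom in a head into the body, under $\mathit{not}$. On assignments with input part $Y$, a ground rule and its modified version are both trivially satisfied if a moved atom is in $Y$. Otherwise both act as the rule with those atoms deleted. All assignments relevant to the minimality of a candidate with input part $Y$ have this same input part, because $Y$ is given as facts. So $\mathcal{AS}(V\cup Y)=\mathcal{AS}(G\cup Y)$, and $V$ is an evaluator with $x$ in the role of $t$.

**Part 3.** ($\Leftarrow$) This follows from part 1.

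($\Rightarrow$) Let $G$ be a uniform inlining. The evaluator $V$ from part 2 is unambiguous. Fix $X\subseteq Y$ and $\mathbf c\in\ell[Y]$, and let $M=V(Y)$. We claim that
$$\mathbf c\notin\ell[X]\iff\text{some }N\subseteq M\text{ with input part $X$ omits $x(\mathbf c)$ and satisfies }fG^M.\tag{6}$$
Consider
$$P=X\cup\{a\leftarrow h;\ h\leftarrow a\mid a\in Y\setminus X\}\cup\{h\leftarrow\ell(\mathbf c)\}.$$
The set $Y\cup\{h\}$ is a model of $P$, and its reduct is $P$. The only proper subset that can be a model is $X$, which is one iff $\mathbf c\notin\ell[X]$. So $Y\cup\{h\}\in\mathcal{AS}(P)$ iff $\mathbf c\in\ell[X]$.

Suppose $M'\cup\{h\}$, with $h\notin M'$, is an answer set of $P_G$ with old part $Y\cup\{h\}$. Then $M'\in\mathcal{AS}(G\cup Y)$, since adding $h$ to a smaller model of that reduct would give a smaller model of the reduct of $P_G$. Hence $M'=M$. It follows that $M\cup\{h\}\in\mathcal{AS}(P_G)$ iff $\mathbf c\in\ell[X]$.

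Now $M\cup\{h\}$ is a model of $P_G$, and its reduct contains all rewritten rules of $P$. A subset that contains $h$ and satisfies the reduct contains $Y$, so it equals $M\cup\{h\}$. A subset without $h$ satisfies the reduct iff it is as on the right side of (6). This proves (6).

It remains to express the right side of (6) by a clause set. Take a witness predicate $w_q$ for each new predicate $q$ of $G$, with the clauses $\neg w_q(\mathbf U)\vee q^\circ(\mathbf U)$ and $\neg w_x(\mathbf Z)$. For each rule of $G$, with variables renamed apart from $\mathbf Z$, add the disjunction of

- its head atoms and the negations of its positive body atoms, with each new $q$ replaced by $w_q$,
- $q^\circ(\mathbf U)$ for each body literal $\mathit{not}\ q(\mathbf U)$, and
- the complements of its built-in literals.

The witnesses satisfying these clauses at $(X,M,\mathbf c)$ describe exactly the sets $N$ in (6). So the clauses form a test for $V$. ∎

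### Proof of Corollary 1

For part 1, the rules for $t$ form an unambiguous evaluator. The clauses $\bigvee_{a\in S^+}\neg a\vee\bigvee_{a\in S^-}a$, for $S\in\mathcal S$, form a test without witness predicates. Definition 4 gives the stated program.

If $\mathcal S$ describes falsity, use the evaluator with rules $t'\leftarrow S^+,\mathit{not}\ S^-$ and $t\leftarrow\mathit{not}\ t'$. A test consists of $\bigvee_{S\in\mathcal S}w_S$ and the clauses $\neg w_S\vee\lambda$ for $\lambda\in S\in\mathcal S$.

For part 2, a Datalog program with goal $t$ is an unambiguous evaluator for $e$. Read its rules as clauses, with the defined predicates as witnesses, and add $\neg t(\mathbf Z)$. The result is satisfiable iff the least model over $X$ omits $t(\mathbf c)$, so it is a test.

For $\mathit{not}\ e$, add $t'(\mathbf Z)\leftarrow\mathit{not}\ t(\mathbf Z)$ to the evaluator. This literal is antimonotone, so the empty clause is a test. ∎

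### Proof of Lemma 1

By Fagin (1974), every isomorphism-invariant NP property of finite structures is definable in existential second-order logic. So the property has the form $\exists\mathbf R\,\phi(\mathbf Z)$, with $\phi$ first-order and in negation normal form.

Take as witnesses $\mathbf R$ and a predicate $R_\psi$ for each subformula $\psi$, and include the clause $R_\phi(\mathbf Z)$. If $\psi$ is a literal, require $R_\psi\to\psi$. For a conjunction, disjunction or universal quantification, require that $R_\psi$ implies the corresponding combination of the predicates of the immediate subformulas. All these requirements are clauses.

For $\psi(\mathbf U)=\exists W\,\chi(\mathbf U,W)$, take a further witness predicate $B$ and the clauses
$$\begin{aligned}
R_\psi(\mathbf U)\wedge\mathit{last}(W)&\to B(\mathbf U,W),\\
B(\mathbf U,W')\wedge\mathit{succ}(W,W')&\to R_\chi(\mathbf U,W')\vee B(\mathbf U,W),\\
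B(\mathbf U,W)\wedge\mathit{first}(W)&\to R_\chi(\mathbf U,W).
\end{aligned}$$

By induction on $\psi$, in any model $R_\psi$ implies $\psi$. Conversely, suppose $\phi$ holds. Give each $R_\psi$ the extension of $\psi$, and let $B(\mathbf U,W)$ state that $\chi$ has a witness at or below $W$. This satisfies all clauses. ∎

### Proof of Theorem 2

($\Rightarrow$) Take $V$ and $\Gamma$ from Theorem 1(3), and put $\kappa(Y)=V(Y)$. Since $V$ is fixed, its grounding has polynomial size and checking an answer set is in coNP. The value $\ell[Y]$ can be read off $V(Y)$, so the pair is certifiable. Let $C$ state that $\Gamma$ is unsatisfiable at $(X,\kappa(Y),\mathbf c)$. This is a coNP predicate.

($\Leftarrow$) For a large enough constant $j$, pad $\kappa(Y)$ with a string $10\cdots0$ to length $j|D|^j$, and store it in $j$ relations of arity $j$. The evaluator guesses these relations and $t$. For each such predicate $q$ it has the rules
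$$q(\mathbf U)\leftarrow\mathit{not}\ q'(\mathbf U);\qquad q'(\mathbf U)\leftarrow\mathit{not}\ q(\mathbf U).$$
These have one answer set per guess, and exactly one guess encodes $(\ell[Y],\kappa(Y))$.

That a guess is wrong is an NP property. Let $\Delta$ express it as in Lemma 1. For each clause of $\Delta$, add a rule whose head consists of a new atom $\mathit{ok}$ and the positive witness atoms. Its body consists of the complements of all other literals, with $\mathit{not}$ for negation. Add $w(\mathbf U)\leftarrow\mathit{ok}$ for every witness predicate, and the constraint $\leftarrow\mathit{not}\ \mathit{ok}$.

By splitting, fix a guess. The added rules other than the constraint then form a positive program. Its only model containing $\mathit{ok}$ consists of $\mathit{ok}$ and all witness atoms. Its models without $\mathit{ok}$ are the solutions of $\Delta$. So the model containing $\mathit{ok}$ is minimal iff the guess is correct, and the evaluator is unambiguous.

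Finally, apply Lemma 1 to $\neg C$, reading $Y$ and $\kappa(Y)$ from frozen predicates. This gives a test, and Theorem 1 applies. ∎

### Proof of Corollary 2

Suppose $\ell[Y]$ is computed by a polynomially clocked algorithm with an NP oracle. Let $\kappa(Y)$ record the oracle answers in order, together with the lexicographically least witness for each positive answer.

To check a proposed value and record, run the algorithm with the recorded answers, and verify its output and that it uses the record exactly. Verify also that each recorded witness is valid, that no smaller one exists, and that no negatively answered query has a witness. This is a coNP check. By induction on the queries, only the true record passes. So $Y\mapsto(\ell[Y],\kappa(Y))$ is certifiable.

Part 1 now follows from Theorem 2 with $C$ stating $\mathbf c\in\ell[X]$. Part 2 follows with $C$ always true.

For part 3, suppose $\ell$ has a uniform inlining, and take $\kappa$ and $C$ from Theorem 2. Put $\alpha(1^{|D|})=(\ell[\top_D],\kappa(\top_D))$, which is certifiable. As $\ell$ is anchored,
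$$\mathbf c\in\ell[X]\iff\mathbf c\in\ell[\top_D]\ \text{ and }\ C(X,\top_D,\kappa(\top_D),\mathbf c).$$
This defines $C'$.

Conversely, given $\alpha$ and $C'$, we can compute $\ell[Y]$ from $Y$ and $\alpha(1^{|D|})$ in polynomial time with an NP oracle. Let $\kappa(Y)$ consist of $\alpha(1^{|D|})$ and the record of this computation. Both components can be checked in coNP, and $C'$ supplies $C$. ∎

### Proof of Lemma 2

If $\varphi(a)\in M$, then $\varphi(a)=\psi(b)$ for some $\psi\in\Phi$ and $b\in M_0$. So $a\in M_0$ by (c). The converse holds by the definition of $M$.

Injections preserve $=$ and $\neq$. With (b), each $\varphi\in\Phi$ therefore maps the ground rules of $V\cup Y_0$ to ground rules of $V\cup Y$. By (a) and (b), every ground rule of $V\cup Y$ is such an image. Corresponding literals have the same truth value under $M_0$ and $M$. Hence $M\models V\cup Y$, and every $\varphi$ maps $f(V\cup Y_0)^{M_0}$ into $f(V\cup Y)^M$.

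Suppose $N\subsetneq M$ satisfies $f(V\cup Y)^M$. By (a), some atom of $M\setminus N$ has the form $\varphi(a)$ with $\varphi\in\Phi$. Then $\{b\mid\varphi(b)\in N\}$ is a proper subset of $M_0$ that satisfies $f(V\cup Y_0)^{M_0}$. This contradicts the minimality of $M_0$. ∎

### Proof of Proposition 1

($\Rightarrow$) By Theorem 1, there are an unambiguous evaluator $V$ and a test $\Gamma$. Let $V$ be $k$-bounded and let $|D_0|=k$. The set $M_0=V(\top_{D_0})$ is invariant under all permutations of $D_0$.

For $|D|\ge k$, apply Lemma 2 to $\top_{D_0}$, $\top_D$ and all injections $D_0\to D$. Condition (c) holds because $\varphi(a)=\psi(b)$ implies that a permutation of $D_0$ maps $b$ to $a$. It follows that membership of $q(\mathbf u)$ in $V(\top_D)$ depends only on $q$ and the equalities among $\mathbf u$, and not on $D$.

Add $\neg t^\circ(\mathbf Z)$ to each clause of $\Gamma$. Since $\ell$ is anchored, the result is satisfiable at $(X,V(\top_D),\mathbf c)$ iff $\mathbf c\notin\ell[X]$. Replace each frozen atom by the Boolean combination of equalities that defines it, and convert back to clauses. This proves condition 2.

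($\Leftarrow$) Let the clause set be correct for $|D|\ge k$. Extend the evaluator by atoms $m_1,\dots,m_k$, where $m_j$ is derived from $j$ pairwise distinct elements. Add $\neg m_k^\circ$ to each clause.

For each $1\le j<k$, and each $X$ and $\mathbf c\in\ell[X]$ over $\{1,\dots,j\}$, add the clause
$$\neg m_j^\circ\vee m_{j+1}^\circ\vee\neg\delta(U_1,\dots,U_j,\mathbf Z).$$
Here $\delta$ is the conjunction of literals stating that the $U_i$ are distinct and that the input on them and $\mathbf Z$ form a copy of $(X,\mathbf c)$.

On a domain of size $j<k$, the new clauses hold exactly when the literal is false. On domains of size at least $k$ they are vacuous. So we have a test, and Theorem 1 applies. ∎

### Proof of Lemma 3

Put $f(\mathbf u)=y(\mathbf u,\mathbf 0)$ and $\partial^i_hf(\mathbf u)=f(\mathbf u+_ih)-f(\mathbf u)$. For given $y$, equations (4) have a solution iff
$$\partial^i_{h_{r+1}}\cdots\partial^i_{h_1}f=0\qquad\text{for all $i$ and }\mathbf h.\tag{7}$$

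Fix a basis of $E$. Write $f$ as its unique *reduced* polynomial, with all exponents below $p$, in the coordinates of $u_1,\dots,u_r$. We show that (7) holds iff $f$ has degree at most $r$ in the coordinates of each $u_i$. The "if" direction holds because $\partial^i_h$ lowers this degree.

For the other direction, suppose the degree in $u_i$ is $m>r$. Choose a monomial $u_i^\beta$ of degree $m$ whose coefficient, a reduced polynomial in the other arguments, is nonzero. For each $l$, take the difference along the $l$-th basis vector $\beta_l$ times. This annihilates every other monomial in $u_i$ of degree at most $m$, and turns $u_i^\beta$ into $\prod_l\beta_l!$, which is nonzero in $\mathbb F_p$. So an $m$-fold difference is nonzero, contradicting (7).

Equations (5) say that $f(u,\dots,u)$ is the indicator function of $u=0$. In the coordinates $\xi_l$ of $u$, its reduced polynomial is
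$$\prod_{l=1}^{\dim E}\ \prod_{\lambda\in\mathbb F_p\setminus\{0\}}(1-\xi_l/\lambda).\tag{8}$$

If the system is solvable, then $f$ has total degree at most $r^2$. Identifying arguments and reducing do not increase the degree. Hence $(p-1)\dim E\le r^2$.

Conversely, assume this inequality. Distribute the affine factors of (8) among $r$ products $f_1,\dots,f_r$, each with at most $r$ factors. Then $f(\mathbf u)=\prod_if_i(u_i)$ satisfies (7) and (5). ∎

### Proof of Lemma 4

Let $H\le K^m$ contain no direct factor. Let $H_{\le i}$ consist of the elements of $H$ that are trivial in all coordinates above $i$, and let $L_i$ be its projection to coordinate $i$. Define $H_{\ge i}$ and $R_i$ symmetrically. The kernel of $H_{\le i}\to L_i$ is $H_{\le i-1}$, so $|H|=\prod_i|L_i|$. Likewise $|H|=\prod_i|R_i|$.

A commutator of an element of $H_{\le i}$ with one of $H_{\ge i}$ is trivial outside coordinate $i$. If $L_i=R_i=K$, these commutators generate the $i$-th factor, which is excluded. So $L_i$ or $R_i$ is a proper subgroup, and $|L_i||R_i|\le|K|^2/2$ for every $i$. Thus $|H|^2\le|K|^{2m}/2^m$. ∎

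### Proof of Theorem 3

**Part 1** is Corollary 1(2).

**Part 3.** Let $V$ consist of $\bigvee_{b\in T}\mathit{col}_b(U)\leftarrow$, the rules $\mathit{col}_b(U)\leftarrow t$ for $b\in T$, and the rules
$$t\leftarrow q(U_1,\dots,U_j),\mathit{col}_{b_1}(U_1),\dots,\mathit{col}_{b_j}(U_j)$$
for all input predicates $q$ and tuples $(b_1,\dots,b_j)\notin q^T$.

If $Y$ has homomorphisms to $T$, the answer sets of $V\cup Y$ correspond to them and omit $t$. Otherwise the saturated set is the only answer set. So $V$ is an evaluator for $e_T$ with at most $|T|^{|D|}$ answer sets. A test consists of $\bigvee_bw_b(U)$ and the clauses $\neg q(\mathbf U)\vee\bigvee_i\neg w_{b_i}(U_i)$ for the same tuples.

For $\mathit{not}\ e_T$, add $t'\leftarrow\mathit{not}\ t$ and use the empty clause as the test. In both cases apply Theorem 1(1).

**Part 2.** We use the bounded width theorem of Barto and Kozik (2014), in its formulation by pp-constructions (Barto et al. 2017; see Barto et al. 2018, Corollary 3.10, for the passage to pp-powers). A *pp-formula* is an existentially quantified conjunction of atoms and equalities.

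> If $e_T$ is not definable in Datalog, there are a prime $p$ and an $s\ge1$ with the following property. For each equation $\eta$ of the form $a_1\xi_1+a_2\xi_2+a_3\xi_3=a_0$ over $\mathbb F_p$, with $(a_1,a_2,a_3)\ne0$, there is a pp-formula $\theta_\eta$ over $T$ with $3s$ free variables. The ternary relations these formulas define on $T^s$ form a structure homomorphically equivalent to $\mathbb F_p$ with the relations $\eta$.

Thus a system of such equations is solvable iff the formula obtained by replacing each unknown by $s$ variables, and each equation $\eta$ by $\theta_\eta$, is satisfiable in $T$. Equations with fewer unknowns are padded with zero coefficients.

By Theorem 1(2), it suffices to show that every evaluator $V$ for $\ell$ has $2^{\Omega(n)}$ answer sets on some input over $n$ elements. For either polarity, the truth value of $t$ distinguishes inputs with a homomorphism to $T$ from inputs without one.

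*Step 1: adding equality.* Let $T^=$ be $T$ with a further relation $\mathit{eq}$, interpreted as equality. For an input $Y$ of the extended signature, let $\sim$ be the equivalence relation generated by $\mathit{eq}$. Let $Y'$ be the closure of the other relations under replacing entries by $\sim$-equivalent ones.

A homomorphism from $Y$ to $T^=$ is constant on classes, so it is a homomorphism from $Y'$ to $T$. Conversely, a homomorphism from $Y'$ to $T$, applied to chosen class representatives, gives one from $Y$ to $T^=$.

Datalog rules compute $Y'$ on fresh predicates, and $V$ can be run on these. By splitting, this gives an evaluator for the template $T^=$ that has as many answer sets on $Y$ as $V$ has on $Y'$. The domain is unchanged. We may therefore assume that $T$ contains $\mathit{eq}$.

In each $\theta_\eta$, replace equalities by $\mathit{eq}$-atoms. Then replace each free variable by a quantified copy, linked to it by an $\mathit{eq}$-atom. Now every conjunct is a relational atom that contains a quantified variable.

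*Step 2: the inputs.* Let $V$ be $k$-bounded, and put $r=4kp$ and $d=2r+1$. The system $L_r(E)$ is given by finitely many schemes $\sigma$, independent of $E$. A scheme has one equation for each $\mathbf v\in E^d$ that satisfies its side condition, which is empty, $u_1=0$ or $u_1\ne0$. The vectors indexing the unknowns of that equation are fixed linear combinations of the entries of $\mathbf v$.

Replace the equations by the formulas $\theta_\eta$. Name the $s$ variables for an unknown by labels paired with its index in $E^d$. Name a quantified variable $\nu$ in the formula for $(\sigma,\mathbf v)$ by $((\sigma,\nu),\mathbf v)$. The conjuncts then form an input $Y_E$ over $D_E=\Lambda\times E^d$, where the finite label set $\Lambda$ is independent of $E$. By Lemma 3,
$$Y_E\text{ has a homomorphism to }T\iff(p-1)\dim E\le r^2.\tag{9}$$

An injective linear map $\varphi:E\to E'$ induces an injection $D_E\to D_{E'}$ that fixes labels. For every input atom $a$ over $D_E$,
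$$a\in Y_E\iff\varphi(a)\in Y_{E'}.\tag{10}$$
The forward direction holds because $\varphi$ respects linear combinations and side conditions. For the converse, let $\varphi(a)$ be a conjunct for $(\sigma,\mathbf v')$. It contains an element $((\sigma,\nu),\mathbf v')$, so $\mathbf v'=\varphi(\mathbf v)$ for some $\mathbf v$. By injectivity, $\mathbf v$ satisfies the side condition and $a$ is the corresponding conjunct for $(\sigma,\mathbf v)$.

Choose spaces $E_0$ and $E_1$ with $\dim E_0=kd+1$ and $\dim E_1=r^2+1$. We have
$$(p-1)(kd+1)\le p(2kr+k+1)\le4pkr=r^2.$$
So $\dim E_0<\dim E_1$. By (9), $Y_{E_0}$ has a homomorphism to $T$ and $Y_{E_1}$ has none.

*Step 3: a symmetric copy.* For $n\ge|D_{E_0}|$, put $m=\lfloor n/|D_{E_0}|\rfloor$. Let $(D_0,Y_0)$ be the disjoint union of $m$ copies of $(D_{E_0},Y_{E_0})$, padded with isolated elements to size $n$. It has a homomorphism to $T$.

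Suppose that $V\cup Y_0$ has fewer than $2^{m/2}$ answer sets, and let $M_0$ be one of them. The group $K=\mathrm{SL}(E_0)$ equals its commutator subgroup, since $\dim E_0\ge3$. By (10), $K^m$ acts on $(D_0,Y_0)$ by automorphisms, with one factor acting on each copy. It therefore permutes the answer sets, and the stabilizer of $M_0$ has index less than $2^{m/2}$.

By Lemma 4, the stabilizer contains a factor, say the first. So $M_0$ is invariant under $K$ acting on the first copy and fixing all other elements.

*Step 4: enlarging that copy.* Obtain $(D,Y)$ by replacing the first copy by $(D_{E_1},Y_{E_1})$. Let $\Phi$ consist of the maps $D_0\to D$ that are induced by an injective linear map $E_0\to E_1$ on the first copy and are the identity elsewhere. We verify the hypotheses of Lemma 2.

(a) Any $k$ elements of $D$ involve at most $kd$ vectors of $E_1$. These lie in a subspace of dimension $\dim E_0$.

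(b) This follows from (10), because no atom of $Y_0$ or $Y$ links the first copy to the other elements.

(c) Let $\varphi(a)=\psi(b)$ with $b\in M_0$. The atoms $a$ and $b$ have the same predicate. At each position they have either the same element outside the first copy, or elements of the first copy with the same label. Since $\varphi$ and $\psi$ are injective and linear, the lists of first-copy vectors in $a$ and in $b$ satisfy the same linear relations. So a linear isomorphism between their spans maps the list of $b$ to that of $a$. The spans have dimension at most $kd<\dim E_0$, so this isomorphism extends to an automorphism of $E_0$ with determinant $1$. This element of $K$ maps $b$ to $a$, and hence $a\in M_0$.

Lemma 2 gives an answer set $M$ of $V\cup Y$ with $t\in M$ iff $t\in M_0$. But $Y_0$ has a homomorphism to $T$ and $Y$ has none, which contradicts Definition 2. Therefore $V\cup Y_0$ has at least $2^{m/2}$ answer sets. Since $|D_{E_0}|$ does not depend on $n$, this is $2^{\Omega(n)}$. ∎

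### Proof of Corollary 3

Bienvenu et al. (2013) show that every Boolean atomic query over an $\mathcal{ALC}$-ontology is the complement of a constraint satisfaction problem with a finite template.

If that template is empty, the query holds on every nonempty input. It is then definable in Datalog, and Corollary 1(2) applies in both settings.

Otherwise $e=e_T$ for a template $T$. Over ordered domains, apply Corollary 2(1) to $e$ and Corollary 2(2) to $\mathit{not}\ e$. Over unordered domains, apply Theorem 3. ∎
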